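# On the Size of Finite Unions of Conditionally Decomposable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditionally decomposable language given by an $N$-state generator is marked by a composition of local generators with at most $2^N$ states each. We determine the price of relaxing this requirement to a finite union of conditionally decomposable languages, for $n$ components whose shared events all belong to the coordinator. If an $N$-state language is such a union at all, then $2^{nN^{O(1)}}$ terms suffice. It is then also recognized by local generators with $2^{2^{nN^{O(1)}}}$ states and a global marking. Both bounds are optimal up to the polynomials in the exponents. In particular, for two components and $O(N)$ events, a local generator may need $2^{2^{N-5}}$ states. The same doubly exponential bounds hold for the smallest coordinated system with a prescribed nonblocking part, whenever such a system exists.

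*Keywords:* Discrete-event system, coordination control, conditional decomposability, state complexity.

## 1. Introduction

Coordination control distributes a global specification among subsystems that synchronize on the events of a coordinator. The distribution is exact if the specification is conditionally decomposable. Komenda, Masopust, and van Schuppen [1] gave a polynomial test of this property. When the test fails, they move private events to the coordinator alphabet. Finding a smallest such extension is NP-hard [2].

Their discussion of nonblockingness suggests a relaxation that keeps the alphabets fixed. The nonblocking part $\overline{L_m(G)}$ of a coordinated system $G$ need not be conditionally decomposable [1, Section 5]. However, it is always a *finite union* of conditionally decomposable languages, with one term for each coaccessible state. Suppose that only an $N$-state generator of a language is given. How many terms can be necessary, and how large must the local generators be?

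For two components, finite unions were studied by Berstel, Boasson, and Latteux [3]. They showed how to decide whether a given number of regular terms suffices, and asked about an unspecified number. The corresponding automata, products with a global marking, appear in the work of Zielonka [4] and Thiagarajan [5]. If components may read each other's states when they synchronize, then polynomially many states suffice for a fixed number of components [6]. Parallel composition allows no such exchange. Related finiteness questions concern monadic decomposability of automatic relations [7], where no string is shared, and finite ambiguity of automata [8]. We know of no published bounds on the two quantities above.

We show that the number of terms is either infinite or at most singly exponential, whereas the local generators are doubly exponential in the worst case. The following bounds hold for $N$-state languages that are finite unions with respect to $n$ components.

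| | Always sufficient | Sometimes necessary |
|---|---|---|
| Terms | $2^{O(nN^{12})}$ | $2^{(n-1)(N-1)/2}$, for odd $N$ |
| States of a local generator | $2^{2^{O(nN^8)}}$ | $2^{2^{N-5}}$, for $n=2$ |

The last lower bound uses $O(N)$ events. With five events we obtain $2^{2^{\Omega(\sqrt N)}}$. As a by-product, the bound on terms reduces the question of [3] to the case decided there.

The main difficulty is the single exponential, since taking one term per global state gives a doubly exponential number. We first shorten all coordinator strings by means of Jecker's Ramsey theorem [9]. We then pass to the semisimple quotient of the transition monoid, whose role in language theory is developed in [10]. Finally, we adapt Nisan's method of bounding certificates by block sensitivity [11].

Section 2 fixes the notation, and Section 3 gives the lower bounds. Sections 4 and 5 prove the two upper bounds. Section 6 returns to nonblockingness, and Section 7 lists open problems.

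## 2. Preliminaries and definitions

A *generator* is a deterministic finite automaton with a partial transition function. Its marked language is $L_m(G)$, and $\overline K$ denotes the prefix closure of $K$.

Let $E=E_1\cup\dots\cup E_n$ with $n\ge2$. The *coordinator alphabet* $E_k\subseteq E$ contains every event that belongs to two of the alphabets $E_1,\dots,E_n$. Hence the *private alphabets* $A_i=E_i\setminus E_k$ are pairwise disjoint. We write $E_{i+k}=E_i\cup E_k$, and $P_{i+k}$ and $P_k$ for the natural projections to $E_{i+k}^*$ and $E_k^*$. Strings $v_i\in E_{i+k}^*$ with the same projection to $E_k^*$ are always the projections of a common string of $E^*$.

A language is *conditionally decomposable* if it equals $\bigcap_iP_{i+k}^{-1}(M_i)$ for some languages $M_i\subseteq E_{i+k}^*$; see [1, Lemma 2].

**Definition 1 (Width).** The *width* $\operatorname{wd}(K)$ is the least number of conditionally decomposable languages whose union is $K$. It is infinite if there is no finite such union. The terms are not required to be regular.

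**Definition 2 (Realization).** A *realization* of $K$ consists of generators $G_i$ over $E_{i+k}$, $i=1,\dots,n$, and a set $\Phi$ of tuples of their states, such that $K$ is the set of strings leading $G_1\parallel\dots\parallel G_n$ to a state in $\Phi$.

The strings leading to a single tuple form a conditionally decomposable language. Thus a language with a realization has finite width.

A *box* in $X_1\times\dots\times X_n$ is a product of subsets of the $X_i$. The factors of a product of sets are called its *sides*.

We use four known results.

**(F1)** (Jecker [9, Theorems 1 and 2].) Every sequence of at least $(4\cdot2^{4d^2})^{(d^2+d+2)/2}$ binary relations on a $d$-element set has four consecutive nonempty factors whose compositions all equal the same idempotent relation.

**(F2)** (Burnside; see [12].) A monoid of complex $d\times d$ matrices that contains the identity matrix and has no nontrivial invariant subspace spans the space of all $d\times d$ matrices.

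**(F3)** (Nisan and Szegedy [13].) Suppose that a polynomial of degree at most $d$ maps $\{0,1\}^\nu$ to $\{0,1\}$, vanishes at the origin, and equals $1$ at all unit vectors. Then $\nu\le2d^2$.

**(F4)** (Kaiser [14]; in this form, Alon [15].) Consider a finite family of nonempty sets, each a union of at most $d$ finite intervals of integers. If no $\nu+1$ members are pairwise disjoint, then some set of at most $2d^2\nu$ integers meets all members.

## 3. Lower bounds

We start with an example in which the width is exponential in the product of $n$ and $N$.

**Example 3.** Let $E_i=\{a_i,e\}$ and $E_k=\{e\}$. Let $K$ consist of the strings $u_1e\cdots u_me$, where each $u_j\in\{a_1,\dots,a_n\}^*$ has even length. This language has a generator with $2m+1$ states.

The *pattern* of a string $u_1e\cdots u_me$ is the $n\times m$ matrix whose $(i,j)$ entry is the parity of the number of $a_i$ in $u_j$. The strings with a fixed pattern form a conditionally decomposable language, and $K$ is the union of those with even column sums.

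Suppose that the patterns of $w,w'\in K$ differ in row $i$. A conditionally decomposable language containing both also contains a string with row $i$ taken from $w'$ and the other rows from $w$. That string is not in $K$. Hence $\operatorname{wd}(K)=2^{(n-1)m}$. $\diamond$

In the next construction, the coordinator events operate a binary counter. It keeps exponentially many positions of a string relevant, but never an unbounded number.

**Theorem 4.** *For $m\ge1$, let $E_k=\{e_1,\dots,e_m,f\}$, $E_1=E_k\cup\{a\}$, and $E_2=E_k\cup\{b\}$. There is a prefix-closed language $K_m$, marked by a generator with $m+5$ states, such that $\operatorname{wd}(K_m)=2^m+1$. In every realization of $K_m$, the generator $G_1$ has at least $2^{2^m}$ states.*

*Proof.* The states are $s,s_a,s_b,z,r_0,\dots,r_m$. All are marked, and $s$ is initial. The transitions are as follows.

| | $a$ | $b$ | $e_j$ | $f$ |
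|---|---|---|---|---|
| $s$ | $s_a$ | $s_b$ | $s$ | $z$ |
| $s_a$ | $s_a$ | $r_0$ | $s$ | $z$ |
| $s_b$ | $r_0$ | $s_b$ | $z$ | $z$ |
| $r_i$ | $r_i$ | $r_i$ | $z$ if $i=j$, otherwise $r_{\max(i,j)}$ | undefined |
| $z$ | $z$ | $z$ | $z$ | $z$ |

For a string $w$, let $u$ be its longest prefix without $f$, and let $P_k(u)=c_1\cdots c_h$. These events cut $u$ into $h+1$ *rounds* of private events. Round $t$ is *live* if $c_t\cdots c_h$ leads from $r_0$ to a state other than $z$. Liveness depends only on $P_k(w)$. By the table, $w\notin K_m$ if and only if $w$ contains $f$ and the first $b$ of $u$ exists and lies in a live round containing an $a$.

Let $v_i$ count the rounds $t$ for which $c_t\cdots c_h$ leads from $r_0$ to $r_i$. We always have $v_0=1$. Appending $e_j$ replaces $v_j$ by $v_0+\dots+v_{j-1}$, resets $v_1,\dots,v_{j-1}$ to zero, and preserves the other counts. By induction, $v_j\le2^{j-1}$ for $j\ge1$. Thus there are at most $2^m$ live rounds.

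Take as one term the strings that have no $f$, or for which $u$ has no $b$, or for which the first $b$ of $u$ lies in a round that is not live. This is a condition on $P_{2+k}(w)$. For each $p\le2^m$, take as another term the strings whose first $b$ lies in the $p$-th live round and which have no $a$ in that round. This is a conjunction of a condition on $P_{2+k}(w)$ and a condition on $P_{1+k}(w)$. The union of these terms is $K_m$, so $\operatorname{wd}(K_m)\le2^m+1$.

For the lower bounds, consider the Zimin words $Z_0=\varepsilon$ and $Z_j=Z_{j-1}e_jZ_{j-1}$. By induction, every suffix of $Z_j$ leads from $r_0$ to some $r_i$ with $i\le j$. Hence, for the coordinator string $Z_mf$, all rounds in $J=\{1,\dots,2^m\}$ are live.

For $X,Y\subseteq J$, let $w(X,Y)$ be a string with coordinator string $Z_mf$ that has one $a$ in each round of $X$, one $b$ in each round of $Y$, and no other private events. Then $w(X,\emptyset)\in K_m$, and
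$$w(X,\{t\})\in K_m\iff t\notin X .$$
The $2^m+1$ strings $w(J,\emptyset)$ and $w(J\setminus\{t\},\{t\})$, $t\in J$, belong to $K_m$. A conditionally decomposable language containing two of them contains some $w(X,\{t\})$ with $t\in X$. This determines the width.

In a realization, $G_1$ can read each $P_{1+k}(w(X,\emptyset))$. By the displayed equivalence, distinct sets $X$ lead to distinct states. $\square$

The alphabet can be fixed. Replace $e_1,\dots,e_m$ by two coordinator events $0$ and $1$, and add a register with initial value $1$. Event $0$ increments the register, up to $m$. Event $1$ acts as $e_j$, where $j$ is the register value, and resets the register to $1$.

This decoding commutes with both projections $P_{i+k}$, so the preimages of the terms above are conditionally decomposable. The lower bounds follow by writing $e_j$ as $0^{j-1}1$. Thus the conclusions of Theorem 4 also hold with five events and $m(m+5)$ states.

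## 4. Size of the local generators

In this section and the next, $K$ is a regular language of finite width. Let $(Q,E,\delta,q_0,F)$ be its minimal complete generator, and let $N=|Q|$. Completion adds at most one state, and the case $N=1$ is trivial, so we assume $N\ge2$.

Let $T$ be the transition monoid, acting on the right, and let $[w]\in T$ be the transformation induced by $w$. Put
$$\Lambda=2^{5N^8},\qquad S=2^{N^5}.$$
Note that $|T|\le N^N\le S$. If $a$ and $b$ are private events of different components, then $uabv$ and $ubav$ have the same projections $P_{i+k}$, so both or neither belong to $K$. By minimality, $[ab]=[ba]$.

**Definition 5 (Table).** A *table* is a map $B:X_1\times\dots\times X_n\to T$, with finite nonempty sides, for which there are strings $w(x)$ such that $B(x)=[w(x)]$ and each $P_{i+k}(w(x))$ depends only on $x_i$.

The *product* $BB'$ has sides $X_i\times X_i'$ and entries $B(x)B'(x')$. Products of tables and restrictions to nonempty boxes are tables. Every element of $T$ is a table with singleton sides.

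When a coordinate $i$ is fixed, the elements $x\in X_i$ are called *rows*, the tuples $y$ of the other coordinates are called *columns*, and we write $B(x,y)$. Two rows are *equivalent* if their entries agree in every column.

**Lemma 6.** *There is a number $R$ such that every table has at most $R$ classes of equivalent rows in every coordinate.*

*Proof.* Choose a string $u$ reaching each state, and a string $v$ distinguishing each pair of distinct states. The entry $B(x)$ is determined by which of the strings $u\,w(x)\,v$ belong to $K$. For each term $K'$ of the union, the set $\{x: u\,w(x)\,v\in K'\}$ is a box. Rows that belong to the same $i$-th sides of these boxes are equivalent. So $R=2^{\operatorname{wd}(K)N^3}$ suffices. $\square$

Only the existence of $R$ is used below, and its value enters none of the bounds. The next lemma shortens every long product of tables.

**Lemma 7.** *Let $B_1,\dots,B_\Lambda$ be tables. There are $\lambda<\mu$ and maps $g_i:X_i\to X_i$ on the sides of $B=B_\lambda\cdots B_\mu$, each with at most $S$ values, such that replacing $B(x_1,\dots,x_n)$ by $B(g_1(x_1),\dots,g_n(x_n))$ changes no entry of $B_1\cdots B_\Lambda$.*

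*Proof.* The *type* of a table is the relation on $Q\times Q$ that relates $(q,q')$ to $(qt,q't)$ for every entry $t$. The type of a product is the composition of the types. Apply (F1) with $d=N^2$; the required length is at most $\Lambda$. Merging the two middle factors gives consecutive products $B^-,B,B^+$ of the same idempotent type $\eta$, where $B$ comprises at least two of the given tables. The table $H=B^-BB^+$ also has type $\eta$.

We use two properties of $\eta$. First, it relates diagonal pairs only to diagonal pairs. Second, if $\alpha\mathrel\eta\beta$, then
$$\alpha\mathrel\eta\pi,\qquad\pi\mathrel\eta\pi,\qquad\pi\mathrel\eta\beta\qquad\text{for some }\pi. \tag{1}$$
Indeed, $\eta=\eta^{N^2+2}$, and a path of this length repeats an interior vertex.

Fix a coordinate $i$. For rows $x,x'$ of a table $D$, define
$$\theta_D(x,x')=\bigl\{\bigl((q,q'),(qD(x,y),\,q'D(x',y))\bigr): q,q'\in Q,\ y\text{ a column}\bigr\}.$$
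For a product of tables, this relation is the composition of the relations of the factors. Moreover, $x$ and $x'$ are equivalent if and only if $\theta_D(x,x')$ relates diagonal pairs only to diagonal pairs.

For each state $s$ with $(s,s)\mathrel\eta(s,s)$, choose a row $p_s$ of $H$ containing an entry that fixes $s$. Let $\hat p_s$ be its middle part, a row of $B$. The *signature* of a row $x$ of $B$ is the family of relations $\theta_B(x,\hat p_s)$. There are at most $(2^{N^4})^N=S$ signatures. We claim that rows $x,x'$ with the same signature satisfy
$$t^-B(x,y)\,t^+=t^-B(x',y)\,t^+ \tag{2}$$
for all columns $y$ and all entries $t^-$ of $B^-$ and $t^+$ of $B^+$.

Suppose that the two sides differ at a state $q$. Apply (1) to $(q,q)\mathrel\eta(qt^-,qt^-)$. This gives a state $s$ with $(s,s)\mathrel\eta(s,s)$ and an entry of $B^-$ that maps $s$ to $qt^-$.

Next apply (1) to $\alpha=(qt^-B(x,y),\,qt^-B(x',y))$ and its image under $t^+$, which is not diagonal. This gives a nondiagonal pair $\pi$, an entry of $B^+$ that maps $\alpha$ to $\pi$, and a row $o$ of $H$ containing an entry that fixes both states of $\pi$.

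Extend $x$ and $x'$ to rows $\xi$ and $\xi'$ of $H$, using the rows of the entries just found in $B^-$ and $B^+$. Then $\theta_H(\xi,\xi')$ relates $(s,s)$ to $\pi$. Equality of the signatures gives $\theta_H(\xi,p_s)=\theta_H(\xi',p_s)$.

In the table $D=H^{R+1}$, consider the rows
$$\zeta_j=p_s^{\,j-1}\,\xi\,o^{R+1-j},\qquad \zeta_j'=p_s^{\,j-1}\,\xi'\,o^{R+1-j},\qquad 1\le j\le R+1.$$
By Lemma 6, $\zeta_j$ is equivalent to $\zeta_h$ for some $j<h$. The row $\zeta_h$ has $p_s$ in position $j$, so $\theta_D(\zeta_j',\zeta_h)=\theta_D(\zeta_j,\zeta_h)$. Hence $\zeta_j'$ is equivalent to $\zeta_h$, and therefore to $\zeta_j$. But $\theta_D(\zeta_j,\zeta_j')$ relates $(s,s)$ to the nondiagonal pair $\pi$. This contradiction proves (2).

Let $g_i$ map each row to a fixed representative with the same signature. Applying (2) to one coordinate at a time completes the proof. $\square$

**Theorem 8.** *A language of finite width marked by an $N$-state generator has a realization whose generators have at most $2^{2^{O(nN^8)}}$ states.*

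*Proof.* Let $T_i=\{[u]:u\in A_i^*\}$. The map $U(t_1,\dots,t_n)=t_1\cdots t_n$ is a table with sides $T_i$.

A *list* $\gamma$ is a sequence of fewer than $\Lambda$ tables whose sides are identified with initial segments of $\{1,\dots,S\}$. Let $B_\gamma$ be its product, the empty product being the identity of $T$. Put $C_\gamma=B_\gamma U$.

A state of $G_i$ is a pair $(\gamma,y_i)$, where $y_i=(x_i,t_i)$ belongs to the $i$-th side of $C_\gamma$. Initially, $\gamma$ is empty and $t_i$ is the identity. The transitions are as follows.

1. A private event $a\in A_i$ replaces $t_i$ by $t_i[a]$.
2. A coordinator event $e$ appends the table $U[e]$ to $\gamma$, appends $t_i$ to $x_i$, and resets $t_i$ to the identity.
3. If step 2 produces $\Lambda$ tables, the same transition applies Lemma 7, with choices that depend only on these tables. It replaces $B_\lambda,\dots,B_\mu$ by the restriction of their product to the images of $g_1,\dots,g_n$, and applies $g_i$ to the corresponding part of $x_i$.

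After a string $w$, all generators hold the same list $\gamma=\gamma(P_k(w))$. We write the global state as $(\gamma,y)$, where $y=(y_1,\dots,y_n)$. By induction on $w$, using Lemma 7 and the commutation of private events,
$$[w]=C_\gamma(y). \tag{3}$$
Hence the global states with $q_0C_\gamma(y)\in F$ define a realization of $K$.

At most $S^n|T|^{S^n}$ tables can occur in a list. Thus $G_i$ has at most $\Lambda\,(S^{n+1}|T|^{S^n})^\Lambda\,S=2^{2^{O(N^8+nN^5)}}$ states. $\square$

The construction has a further property, which follows by induction on $c$ because step 3 maps each old side onto the new one.

**(R)** For every $c\in E_k^*$ and every argument $y$ of $C_{\gamma(c)}$, the state $(\gamma(c),y)$ is reached by a string $w$ with $P_k(w)=c$.

## 5. Number of terms

The tables $C_\gamma$ can have doubly exponentially many inequivalent rows. We now show that their accepting entries can nevertheless be covered by singly exponentially many boxes.

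Represent each $t\in T$ by its $N\times N$ zero-one matrix $M(t)$. Take a basis adapted to a maximal chain of invariant subspaces of $\mathbb C^N$. In this basis, all $M(t)$ are block upper triangular, and each diagonal block is an irreducible representation of $T$. Let $\sigma(t)$ be the tuple of diagonal blocks of $M(t)$. Rows $x,x'$ of a table $B$ are *similar* if $\sigma(B(x,y))=\sigma(B(x',y))$ for every column $y$.

**Lemma 9.** *Every table has at most $2^{N^4}$ classes of similar rows in every coordinate.*

*Proof.* We use the tensor power trick. Fix a coordinate and a diagonal block $\rho$ of dimension $d$. For a table $B$, let $V_\rho(B)$ be the space of functions on its rows spanned by the functions
$$x\mapsto\rho(B(x,y))_{\alpha\beta},\qquad y\text{ a column},\quad 1\le\alpha,\beta\le d .$$
These functions are constant on equivalent rows, so $\dim V_\rho(B)\le R$ for every table $B$.

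By (F2), there are $\tau_1,\dots,\tau_{d^2}\in T$ whose images under $\rho$ span all $d\times d$ matrices. Consider a function
$$(x^1,\dots,x^m)\mapsto\prod_{j=1}^m\rho(B(x^j,y^j))_{\alpha_j\beta_j}.$$
It is the $(\alpha_1,\beta_m)$ entry of the product of the matrices $\rho(B(x^j,y^j))$, with the matrix unit at position $(\beta_j,\alpha_{j+1})$ inserted after the $j$-th factor for each $j<m$. Expand each matrix unit in the matrices $\rho(\tau_h)$. The function then belongs to the sum of the $d^{2(m-1)}$ spaces
$$V_\rho(B\,\tau_{h_1}B\cdots\tau_{h_{m-1}}B).$$
Such functions span the $m$-th tensor power of $V_\rho(B)$. Therefore
$$(\dim V_\rho(B))^m\le d^{2(m-1)}R$$
for all $m$, which gives $\dim V_\rho(B)\le d^2$.

The sum of the spaces $V_\rho(B)$ over all diagonal blocks thus has dimension at most $N^2$. Choose a basis among the spanning functions. It involves at most $N^2$ columns, and rows with equal entries in these columns are similar. Hence there are at most $|T|^{N^2}\le2^{N^4}$ classes. $\square$

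The map $\sigma$ forgets the off-diagonal blocks. The next lemma shows that polynomially many exact factors make up for this loss. For $t_1,\dots,t_l\in T$ and an interval $I\subseteq\{1,\dots,l\}$, let $t_I$ be the ordered product over $I$. The *gaps* of a set $Z\subseteq\{1,\dots,l\}$ are the maximal intervals of its complement.

**Lemma 10.** *Suppose that $q_0t_1\cdots t_l\in F$. There is a set $Z$ of at most $4N^4$ positions with the following property. If $t_1',\dots,t_l'\in T$ satisfy $t'_j=t_j$ for $j\in Z$ and $\sigma(t'_I)=\sigma(t_I)$ for every gap $I$, then $q_0t_1'\cdots t_l'\in F$.*

*Proof.* A *modification* is a set of pairwise disjoint nonempty intervals $I$, each with a replacement $u_I\in T$ such that $\sigma(u_I)=\sigma(t_I)$. Its *support* is the union of the intervals. It is *harmful* if the product obtained by making all replacements maps $q_0$ outside $F$.

Given a modification, introduce a Boolean variable $z_I$ for each of its intervals. In the matrix product, replace $M(t_I)$ by
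$$M(t_I)+z_I\bigl(M(u_I)-M(t_I)\bigr).$$
The differences are strictly block upper triangular, and there are at most $N$ blocks. Hence every term of the expansion containing $N$ differences vanishes. The indicator of $q_0t\notin F$ is linear in $M(t)$. It follows that harmfulness of the submodification selected by $z$ is expressed by a multilinear polynomial of degree less than $N$ that vanishes at the origin.

This has two consequences. First, every harmful modification contains a harmful one with fewer than $N$ intervals. To find it, choose an inclusion-minimal monomial with a nonzero coefficient and set exactly its variables to $1$.

Second, at most $2N^2$ harmful modifications can have pairwise disjoint supports. To see this, form their union and identify the variables that belong to the same modification. The resulting polynomial equals $1$ at every unit vector, so (F3) applies.

By (F4), some set $Z$ of at most $2N^2\cdot2N^2$ positions meets the support of every harmful modification with fewer than $N$ intervals. By the first consequence, $Z$ meets the support of every harmful modification. The product $t_1'\cdots t_l'$ results from a modification supported on the gaps of $Z$, and this modification is therefore not harmful. $\square$

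**Theorem 11.** *If a language $K$ marked by an $N$-state generator has finite width, then $\operatorname{wd}(K)\le2^{O(nN^{12})}$. The width is attained by a union of regular conditionally decomposable languages.*

*Proof.* Use the generators of Theorem 8. For a list $\gamma$, write $C_\gamma=B_1\cdots B_l$, where $l\le\Lambda$ and all sides of the factors have at most $S$ elements. Let
$$W_\gamma=\{y:q_0C_\gamma(y)\in F\}.$$

For a set $Z$ of at most $4N^4$ positions, partition each side of $C_\gamma$ as follows. Two elements are in the same class if they agree at the positions in $Z$ and, for every gap $I$, their parts in $I$ are similar rows of $\prod_{j\in I}B_j$. A *$Z$-box* is a product of such classes. By Lemma 9, the total number of $Z$-boxes, over all $Z$, is at most
$$(\Lambda+1)^{4N^4}\bigl(S^{4N^4}\,2^{N^4(4N^4+1)}\bigr)^n\le2^{21N^{12}+7nN^9}. \tag{4}$$

Let $y\in W_\gamma$, and let $t_j$ be the entry of $B_j$ selected by $y$. Take $Z$ from Lemma 10. Any $y'$ in the $Z$-box of $y$ selects the same entries at the positions in $Z$. Changing one coordinate at a time shows that it also gives the same value of $\sigma$ on every gap. Hence this box is contained in $W_\gamma$. So $W_\gamma$ is a union of boxes whose number is bounded by (4).

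Write each $W_\gamma$ as a union of as few boxes as possible. Let $r$ be the largest number needed, and pad the shorter unions with empty boxes. For $j=1,\dots,r$, mark the state $(\gamma,y_i)$ of $G_i$ if $y_i$ belongs to the $i$-th side of the $j$-th box of $W_\gamma$. The composition then marks a regular conditionally decomposable language. By (3), the union of these $r$ languages is $K$.

Finally, $r\le\operatorname{wd}(K)$, because each term of any union for $K$ defines a box of $C_\gamma$, as in Lemma 6. $\square$

## 6. Relationship to nonblockingness of coordinated systems

By a *coordinated system* we mean a composition $G=G_1\parallel\dots\parallel G_n$ of generators $G_i$ over $E_{i+k}$. This includes the systems of [1], after each subsystem is composed with the coordinator.

If an $N$-state language equals $L_m(G)$ for some coordinated system, then it is the composition of its projections. The subset construction therefore gives components with at most $2^N$ states. For the nonblocking part $\overline{L_m(G)}$, the worst case is one exponential higher.

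A string $w$ of a prefix-closed language $L$ is *terminal* if $wu\in L$ implies $P_k(u)=\varepsilon$.

**Theorem 12.** *Let $L$ be a prefix-closed language marked by an $N$-state generator. Assume that one of the following conditions holds:*

1. *$L=\overline{L_m(G)}$ for some coordinated system $G$;*
2. *$L$ has finite width and no terminal strings.*

*Then $L=\overline{L_m(G')}$ for a coordinated system $G'$ whose components have at most $2^{2^{O(nN^8)}}$ states.*

*Proof.* In case 1, the coaccessible states of $G$ define a realization of $L$. So $L$ has finite width in both cases, and we apply the construction of Theorem 8 to it.

Consider the reachable global states $(\gamma,y)$. By (3), the state reached by a string determines whether that string is in $L$ and whether it is terminal. Accordingly, call the state, and the argument $y$ of $C_\gamma$, *legal* or *terminal*. A box of $C_\gamma$ is *good* if it contains only legal arguments and contains all terminal ones. We first establish two facts.

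- **(a)** Every reachable list has a good box.
- **(b)** Every string of $L$ has an extension in $L$ whose state lies in a good box.

In case 2, the empty box and the legal singletons are good, and both facts follow.

In case 1, let $K'$ consist of the strings that can be extended to $L_m(G)$ by private events. It is conditionally decomposable, because each component can make its private extension independently. It satisfies $L_m(G)\subseteq K'\subseteq L$ and contains all terminal strings. For $c\in E_k^*$, the strings of $K'$ with projection $c$ therefore reach a box of legal arguments of $C_{\gamma(c)}$. By (R), this box contains all terminal arguments. This proves (a). Since every string of $L$ extends to $L_m(G)$, it also proves (b).

Enumerate the reachable global states as $s_1,\dots,s_h$, and choose a prime $p$ with $2h<p\le4h$. Add to every local generator a counter of coordinator events modulo $p$.

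For each reachable list $\gamma$ and counter value $j$, select a good box of $C_\gamma$. If $1\le j\le h$, $s_j=(\gamma,y)$, and some good box contains $y$, select such a box. Mark the local state $(\gamma,y_i,j)$ if $y_i$ belongs to the $i$-th side of the selected box. The resulting system $G'$ has the required size. Its marked language is contained in $L$ and contains all terminal strings.

It remains to extend an arbitrary $w\in L$ to a marked string. In the transition graph of legal states, first move to a strongly connected component with no outgoing edges. By (b), continue within this component to a state $s_j$ that lies in a good box. If $s_j$ is terminal, the string is marked.

Otherwise, the component contains a transition on a coordinator event. There is then a closed walk through $s_j$ of length less than $2h$ that uses this transition. Its number of coordinator events is nonzero modulo $p$. Repeating the walk sets the counter to $j$, and the resulting string is marked. $\square$

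**Corollary 13.** *For every $N\ge6$, there is a prefix-closed language over $N-2$ events, marked by an $N$-state generator, that is the nonblocking part of a coordinated system with two components. In every such system, the first component has at least $2^{2^{N-5}}$ states.*

*Proof.* The language $K_{N-5}$ of Theorem 4 has finite width. It has no terminal strings, since $e_1$ is enabled in every state. Theorem 12 provides a system. Any such system, together with its coaccessible states, is a realization, so Theorem 4 gives the lower bound. $\square$

An additional coordinator $G_k$ over $E_k$, of any size, does not lower this bound, because it can be absorbed into the second component.

## 7. Conclusion

For languages that are finite unions of conditionally decomposable languages, the worst-case number of terms is singly exponential and the worst-case size of deterministic local generators is doubly exponential. The latter bound also governs the reconstruction of a coordinated system from its nonblocking part. Thus the $2^N$ bound available under conditional decomposability cannot be extended to these languages.

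The polynomials in the exponents are not determined. For two components, the logarithm of the largest finite width lies between $\Omega(N)$ and $O(N^{12})$. The double logarithm of the worst-case local state complexity lies between $\Omega(N)$ and $O(N^8)$. We also do not know whether the number of terms and the generators of the individual terms can be made singly exponential at the same time.
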